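# The Best Preconditioner That Can Be Computed from a Sketch of a Tall Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a tall $m\times n$ matrix can be preconditioned using a linear sketch with $\lceil\gamma n\rceil$ rows, where $\gamma>1$ is fixed and both $n$ and $m/n$ are large. CQRRPT and sketch-and-precondition solvers use the sketch's triangular factor. With a Gaussian sketch, this gives the limiting condition number $\kappa_0(\gamma)=(\sqrt\gamma+1)/(\sqrt\gamma-1)$. We show that the best worst-case value, over all sketching distributions and all ways of processing the sketch, is a strictly smaller constant $\kappa_\star(\gamma)$ defined by a scalar differential equation. The lower bound holds on matrices whose condition numbers are bounded independently of their dimensions. The constant is attained on every full-rank input by a Gaussian sketch and a fixed row scaling of its triangular factor. As $\gamma\downarrow1$ we have $\kappa_0\sim4/(\gamma-1)$, whereas $\kappa_\star\sim2(1+\sqrt2)^{\sqrt2}/\sqrt{\gamma-1}$. All results are in exact arithmetic.

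## 1 Introduction

Randomized preconditioning is a standard tool for computing with tall matrices, with uses that range from least squares [RT08, AMT10] to QR factorization. Let $M$ be an $m\times n$ matrix of rank $n$. One draws a $d\times m$ sketching operator $S$, computes the triangular factor $R^{\rm sk}$ of the sketch $SM$, and works with

$$M^{\rm pre}=M(R^{\rm sk})^{-1}.$$

The CQRRPT algorithm of Melnichenko, Balabanov, Murray, Demmel, Mahoney, and Luszczek [MBM+23] uses a pivoted version of this step. Their analysis shows that one number, $\kappa(M^{\rm pre})$, controls both the safety of the subsequent CholeskyQR step and the loss in the rank-revealing bounds.

If $S$ is Gaussian and $d/n\to\gamma>1$, then that number converges to

$$\kappa_0(\gamma)=\frac{\sqrt\gamma+1}{\sqrt\gamma-1}. \tag{1}$$

Factoring a large sketch is expensive, so CQRRPT's default is $\gamma=1.25$, where $\kappa_0\approx17.9$. We ask how far (1) can be improved when the size of the sketch is the only constraint.

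### 1.1 What are we free to change?

A *scheme* with $d$ rows draws $S\in\mathbb R^{d\times m}$ from any distribution that does not depend on $M$. It then computes an invertible $n\times n$ matrix $P$ as any measurable function of $S$, $SM$, and its own randomness. Its quality on $M$ is $\kappa(MP^{-1})$.

We place no limit on computation, and $P$ need not be triangular. Every pivoting rule applied to the sketch is covered, since a permutation can be absorbed into $P$.

### 1.2 Earlier optimality results for sketching

Nelson and Nguyen [NN14] bound the dimension of an oblivious subspace embedding from below, up to a constant factor. This constrains the choice $P=R^{\rm sk}$. Lacotte and Pilanci [LP20] keep that preconditioner and optimize the iterative method built on it. Epperly and Webber [EW26] find minimax sketching distributions for two fixed algorithms, sketch-and-solve and the randomized SVD. Sridhar, Pilanci, and Özgür [SPÖ20] allow arbitrary processing of a Gaussian sketch, with a least squares solution as the target.

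We optimize over the distribution and the processing together, and our objective depends on both ends of the spectrum.

### 1.3 Triangular estimators in statistics

The rows of a Gaussian sketch are samples whose covariance is proportional to $M^*M$. Choosing $P$ is therefore a covariance estimation problem.

James and Stein [JS61] discovered that rescaling the Cholesky factor improves on the sample covariance under an entropy loss. Their estimator is minimax by an invariance theorem of Kiefer [Kie57]. Maruyama and Strawderman [MS18] give a proof that uses Gaussian priors. The form of our preconditioner and the strategy of our hard distribution come from this literature.

The entropy loss separates over the diagonal weights, and the condition number does not. Donoho and Ghorbani [DG18] solve the condition number problem for covariances that differ from the identity in a fixed number of directions, among orthogonally equivariant estimators. We know of no earlier determination of the optimal constant for general matrices, in either field.

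### 1.4 Our contributions and outline

Section 2 defines $\kappa_\star$ and states the results. Theorem 2 is the lower bound for all schemes, and Theorem 3 gives a scheme that attains it. Theorem 4 compares $\kappa_\star$ with $\kappa_0$, and Corollary 5 carries the improvement into CQRRPT.

Section 3 studies a Gaussian triangular matrix under left multiplication. We turn the minimization of its condition number into a variational problem, which we solve with an explicit dual certificate.

Section 4 constructs inputs on which every scheme reduces to such a left multiplication. Section 5 concludes, and the appendices prove the deterministic statements.

### 1.5 Definitions and notation

We write $X^*$ for the transpose or adjoint, $\|X\|$ for the spectral norm, and $\kappa(X)=\sigma_{\max}(X)/\sigma_{\min}(X)$. R-factors have positive diagonals. Throughout, $\gamma>1$ is fixed and $d=\lceil\gamma n\rceil$.

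An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for all $n\ge n_0$. Here $c>0$ and $n_0$ depend only on $\gamma$ and on parameters that have been fixed independently of $n$.

We use the following facts about standard Gaussian variables [DS01].

- An $L$-Lipschitz function of them has variance at most $L^2$, and is within $rL$ of its mean with probability at least $1-2e^{-r^2/2}$.
- A $p\times q$ Gaussian matrix with $p\ge q$ has expected norm at most $\sqrt p+\sqrt q$. With probability at least $1-2e^{-r^2/2}$, its singular values are within $\sqrt q+r$ of $\sqrt p$.

## 2 Meeting the optimal preconditioner

### 2.1 The constant and the lower bound

**Definition 1.** Let $y(z)$ solve

$$\frac{dy}{dz}=\frac yz\left(2-\frac{y+z}{1+yz}\right),\qquad y(1)=y_1:=\frac{\sqrt{\gamma+1}-1}{\sqrt{\gamma+1}+1}. \tag{2}$$

Then $\kappa_\star=\kappa_\star(\gamma)$ is the first $z>1$ at which $y(z)=1$.

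Appendix A.1 shows that this point exists.

**Theorem 2.** *Fix $\gamma>1$ and $1\le K<\kappa_\star(\gamma)$. There are positive constants $C_0,c,n_0$, depending only on $\gamma$ and $K$, with the following property. Whenever $n\ge n_0$ and $m\ge C_0n$, there is a distribution on $m\times n$ matrices with $\kappa(M)\le C_0$ under which every scheme with $\lceil\gamma n\rceil$ rows satisfies*

$$\Pr\{\kappa(MP^{-1})\le K\}\le e^{-cn}.$$

*This remains true if each row of $S$ may be chosen after seeing the preceding rows of $SM$.*

By averaging, each scheme has a fixed input on which the same probability bound holds.

### 2.2 A scheme that attains the bound

The optimal scheme scales the rows of $R^{\rm sk}$ by weights that depend only on $\gamma$ and $n$. To define them, consider four functions $v_\pm,\phi_\pm$ of a time variable that satisfy

$$\dot v_\pm=\frac{\rho\,v_\pm}{\phi_\pm},\qquad \dot\phi_\pm=-\rho-\frac{x}{\phi_\pm},\qquad\text{where}\quad \rho=\phi_+v_+-\phi_-v_-,\quad x=\phi_-^2v_--\phi_+^2v_+. \tag{3}$$

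Start from $(v_+,v_-,\phi_+,\phi_-)=(\kappa_\star^{-2},\,1,\,c_0\kappa_\star,\,-c_0)$, and stop when $\phi_+=-\phi_-$. For one value of $c_0>0$, the quantity $x$ increases from $0$ to $1$ over this interval (Lemma 6). We fix that value and regard everything as a function of $x$. Define

$$\mathcal A[u](x)=\frac{u(x)^2}{u'(x)}+(\gamma-1)\,u(1)+2\int_x^1u,\qquad a=\mathcal A[v_+]. \tag{4}$$

> **Algorithm 1.** *Input:* an $m\times n$ matrix $M$ of rank $n$, and $\gamma>1$.
>
> 1. Draw a $d\times m$ matrix $S$ with independent $N(0,1/n)$ entries.
> 2. Compute the thin unpivoted factorization $SM=Q^{\rm sk}R^{\rm sk}$.
> 3. Return $P=D_\star R^{\rm sk}$, where $D_\star=\operatorname{diag}\big(a(j/n)^{-1/2}\big)_{j=1}^n$.

**Theorem 3.** *Fix $\gamma>1$ and $t>0$. For every $M$ of full column rank, the output of Algorithm 1 satisfies $|\kappa(MP^{-1})-\kappa_\star(\gamma)|\le t$ with overwhelming probability.*

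### 2.3 How much is gained?

**Theorem 4.** *For every $\gamma>1$, we have $\kappa_0(\gamma+1)<\kappa_\star(\gamma)<\kappa_0(\gamma)$. Moreover,*

$$\lim_{\gamma\downarrow1}\ \sqrt{\gamma-1}\ \kappa_\star(\gamma)=2(1+\sqrt2)^{\sqrt2}\approx6.96.$$

The usual preconditioner is thus suboptimal at every sampling factor, but no processing of the sketch is worth as much as $n$ more rows. For a large target condition number $K$, the number of rows needed beyond $n$ falls from about $4n/K$ to about $48.4\,n/K^2$.

For a small target there is little room. The stability theorem of [MBM+23, §3.1] obtains $\kappa(M^{\rm pre})\le1.8$ under an embedding hypothesis. Since $\kappa_0(12.25)=1.8$, no scheme with $\gamma\le11.25$ can guarantee that value on all large, tall inputs.

The values of $\kappa_\star$ below come from a coarse Runge–Kutta integration of (2). They are illustrative, and no proof uses them.

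| $\gamma$ | 1.05 | 1.25 | 2 | 3 |
|---|---|---|---|---|
| $\kappa_0(\gamma)$ | 82.0 | 17.9 | 5.83 | 3.73 |
| $\kappa_\star(\gamma)$ | 27.8 | 11.1 | 4.97 | 3.46 |

### 2.4 How CQRRPT inherits the improvement

Algorithm 1 does not pivot, but pivoting can follow it.

**Corollary 5.** *Let $M$ have full column rank. Run CQRRPT in exact arithmetic with its sketch replaced by the matrix $P$ from Algorithm 1. The result is a column-pivoted QR decomposition of $M$. For fixed $t>0$, the following hold with overwhelming probability.*

1. *$\kappa(M^{\rm pre})\le\kappa_\star+t$.*
2. *If the pivoted QR of $P$ has strong rank-revealing coefficients $f_\ell,g_\ell$ in the sense of [MBM+23, §2.2], then the result has coefficients $(\kappa_\star+t)f_\ell$ and $g_\ell+(\kappa_\star+t)f_\ell^2$.*

*Proof.* Let $M=UR$ be a thin QR factorization. The results of [MBM+23, §§2.1–2.2] are deterministic. For any operator $\tilde S$ with $c=\kappa(\tilde SU)<\infty$, they give a valid decomposition, the identity $\kappa(M^{\rm pre})=c$, and the coefficients $cf_\ell$ and $g_\ell+cf_\ell^2$.

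Take $\tilde S=D_\star(Q^{\rm sk})^*S$. Then $\tilde SM=P$, so $c=\kappa(PR^{-1})=\kappa(MP^{-1})$. Now apply Theorem 3. ∎

Compared with CQRRPT on the same Gaussian sketch, this costs $O(dn^2)$ more flops. It needs no further pass over $M$ and no further reduction.

## 3 Rescaling a Gaussian triangular matrix

### 3.1 The model

Put $s_j=\gamma-j/n$. Let $Z$ be the $n\times n$ upper-triangular matrix with diagonal entries $\sqrt{s_j}$ and independent $N(0,1/n)$ entries above the diagonal.

Let $T$ be the R-factor of a $d\times n$ matrix with independent $N(0,1/n)$ entries. By Bartlett's decomposition [Mui82, Theorem 3.2.14], the strictly upper part of $T$ is distributed as that of $Z$, and $nT_{jj}^2\sim\chi^2_{d-j+1}$. Concentration and a union bound give, for fixed $t>0$,

$$\max_j|T_{jj}-\sqrt{s_j}|\le t\quad\text{w.o.p.} \tag{5}$$

We compare $Z$ with a deterministic operator. Let $\ell_{ij}$, for $i<j$, be the creation operators of orthonormal vectors on a full Fock space $\mathcal F$. They are isometries with mutually orthogonal ranges, and the operators $\ell_{ij}+\ell_{ij}^*$ form a free semicircular family.

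The *free model* of a Gaussian matrix replaces its independent standard normal variables by such a family. Thus the free model $\mathcal Z$ of $Z$ acts on $\mathcal F^n$, with diagonal entries $\sqrt{s_j}$ and entries $n^{-1/2}(\ell_{ij}+\ell_{ij}^*)$ above the diagonal. It is invertible because it is triangular.

We use [BCSvH24, Theorem 2.2]. Let $H$ be a self-adjoint $N\times N$ Gaussian matrix. Put $\varsigma^2=\|\mathbb E(H-\mathbb EH)^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of its entries. With probability at least $1-e^{-r^2}$, the spectra of $H$ and its free model are within Hausdorff distance

$$C\sqrt{\upsilon\varsigma}\,(\log N)^{3/4}+C\upsilon r,$$

where $C$ is universal.

Apply this to the self-adjoint dilation of $DZ$, where $D$ is positive diagonal and $\|D\|\le L$. Here $\varsigma\le L$ and $\upsilon\le L\sqrt{2/n}$. For fixed $L$ and $t$, and with constants uniform in $D$, we obtain

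$$|\sigma_{\max}(DZ)-\sigma_{\max}(D\mathcal Z)|\le t\quad\text{and}\quad|\sigma_{\min}(DZ)-\sigma_{\min}(D\mathcal Z)|\le t\qquad\text{w.o.p.} \tag{6}$$

### 3.2 Two deterministic lemmas

Call a positive Lipschitz function $u$ on $[0,1]$ *rising* if $u'$ is bounded below by a positive constant almost everywhere. Call it *falling* if the same holds for $-u'$.

The first lemma solves our variational problem. Part (a) supplies the solution, and part (b) certifies its optimality. The proof is in Appendix A.2.

**Lemma 6.** *The construction in Section 2.2 is well defined, and it has the following properties.*

*(a) The functions $v_\pm$ are smooth, $v_+$ is rising, $v_-$ is falling, and $\mathcal A[v_+]=\mathcal A[v_-]=a>0$.*

*(b) There is a continuous $\mu>0$ on $[0,1]$ such that every rising $u_+$ and every falling $u_-$ satisfy*

$$\int_0^1\mu\,\mathcal A[u_+]\ \ge\ \kappa_\star^2\,u_+(0),\qquad \int_0^1\mu\,\mathcal A[u_-]\ \le\ u_-(0).$$

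The second lemma says that rising functions describe the largest singular value and falling functions describe the smallest. The proof is in Appendix B.

**Lemma 7.** *Let $D$ be positive diagonal.*

*(a) Fix a smooth rising or falling $u$ with $\mathcal A[u]>0$ on $[0,1]$, and suppose $D_{jj}^{-2}=\mathcal A[u](j/n)$. If $u$ is rising, then $\sigma_{\max}(D\mathcal Z)^2\le1/u(0)+O(1/n)$. If $u$ is falling, then $\sigma_{\min}(D\mathcal Z)^2\ge1/u(0)-O(1/n)$.*

*(b) Fix $t\in(0,1)$, and suppose $\lambda$ and all $D_{jj}$ lie in $[t,1/t]$. If $\lambda\ge\sigma_{\max}(D\mathcal Z)^2+t$ and $n$ is large enough, then there is a rising $u$ with $u(0)=1/\lambda$ and*

$$\mathcal A[u](x)=D_{jj}^{-2}+O(1/n)\qquad\text{for }(j-1)/n<x<j/n.$$

*If instead $\lambda\le\sigma_{\min}(D\mathcal Z)^2-t$, then there is a falling $u$ with these properties. The constants depend only on $\gamma$ and $t$.*

For example, direct substitution shows that

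$$u^0_\pm(x)=\frac{1\pm x/\sqrt\gamma}{(\sqrt\gamma\pm1)^2}\qquad\text{satisfy}\qquad\mathcal A[u^0_\pm]\equiv1. \tag{7}$$

Lemma 7(a) then recovers the familiar bounds $\sqrt\gamma\pm1$ for $D=I$. Set $b_-=(\sqrt\gamma-1)/2$ and $b_+=\sqrt\gamma+2$. For large $n$ the singular values of $\mathcal Z$ lie in $[b_-,b_+]$, and w.o.p. so do those of $Z$ and $T$.

### 3.3 No fixed left factor beats $\kappa_\star$

**Proposition 8.** *Fix $1\le K<\kappa_\star$. For each deterministic invertible $n\times n$ matrix $X$, we have $\kappa(XZ)>K$ with overwhelming probability. The constants do not depend on $X$.*

*Proof.* Let $L=Kb_+/b_-$. Since $\kappa(XZ)\ge\kappa(X)/\kappa(Z)$, the claim is immediate when $\kappa(X)>L$. We may therefore assume that $\|X\|=1$ and $\kappa(X)\le L$.

**Reduction to a diagonal matrix.** Let $D^2$ be the diagonal part of $X^*X$, so that $D_{jj}\in[1/L,1]$. Then $D^2$ is the average of $EX^*XE$ over all diagonal sign matrices $E$. Each $EZE$ has the same law as $Z$. The largest eigenvalue is convex and the smallest is concave, so Jensen's inequality gives

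$$\mathbb E\,\sigma_{\max}(XZ)^2\ge\mathbb E\,\sigma_{\max}(DZ)^2,\qquad \mathbb E\,\sigma_{\min}(XZ)^2\le\mathbb E\,\sigma_{\min}(DZ)^2.$$

These four singular values are $n^{-1/2}$-Lipschitz in the underlying standard normal variables. For fixed $t>0$, each is therefore within $t/3$ of its root mean square w.o.p.

Write $e_+=\sigma_{\max}(D\mathcal Z)$ and $e_-=\sigma_{\min}(D\mathcal Z)$. Using (6) with tolerance $t/3$, we get

$$\sigma_{\max}(XZ)\ge e_+-t\quad\text{and}\quad\sigma_{\min}(XZ)\le e_-+t\qquad\text{w.o.p.} \tag{8}$$

**Applying the certificate.** Both $e_\pm$ lie in $[b_-/L,b_+]$. If $t$ is small in terms of $\gamma$ and $K$, then Lemma 7(b) applies with $\lambda_\pm=e_\pm^2\pm t$. It gives a rising $u_+$ and a falling $u_-$ with $\mathcal A[u_+]=\mathcal A[u_-]+O(1/n)$ almost everywhere. Lemma 6(b) now yields

$$\frac{\kappa_\star^2}{e_+^2+t}\le\frac1{e_-^2-t}+O(1/n).$$

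Choose $t$ small and then $n$ large, depending only on $\gamma$ and $K$. The last inequality forces $(e_+-t)/(e_-+t)>K$, and (8) finishes the proof. ∎

### 3.4 Proof of Theorem 3

Write $M=UR$. The matrix $SU$ has independent $N(0,1/n)$ entries. If $T$ is its R-factor, then $R^{\rm sk}=TR$. Hence $MP^{-1}=U(D_\star T)^{-1}$ has condition number $\kappa(D_\star T)$.

By Lemma 6(a), we may apply Lemma 7(a) to the same matrix $D_\star$ with both $v_+$ and $v_-$. This gives

$$1-O(1/n)\le\sigma_{\min}(D_\star\mathcal Z)^2\le\sigma_{\max}(D_\star\mathcal Z)^2\le\kappa_\star^2+O(1/n).$$

By (6) and Proposition 8, $\kappa(D_\star Z)$ is within any fixed tolerance of $\kappa_\star$ w.o.p., and $\sigma_{\min}(D_\star Z)\ge1/2$ w.o.p. Couple $T$ and $Z$ so that they agree off the diagonal. Since $\|D_\star\|$ is bounded independently of $n$, (5) transfers the conclusion to $D_\star T$. ∎

## 4 A lower bound for every scheme

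### 4.1 The obstacle

Proposition 8 concerns a left factor chosen without seeing $Z$. A scheme sees the sketch, and on some inputs this reveals the random triangular factor completely. For example, $R^{\rm sk}=T$ when $M$ has orthonormal columns.

We need inputs that hide most of $T$ while keeping $\kappa(M)$ bounded. We obtain them from a bounded number of column blocks at geometrically increasing scales.

### 4.2 The hard distribution

Fix an integer $k\ge2$ and a number $\theta\ge2$, and put $\theta_j=\theta^{j-1}$. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_k$ whose sizes differ by at most one. Write $I_{<j}=I_1\cup\dots\cup I_{j-1}$.

Let $C$ be block upper triangular with identity diagonal blocks. For $j\ge2$, give $C_j=C[I_{<j},I_j]$ independent $N(0,\theta_j^2/n)$ entries. Let $G$ be an independent $m\times n$ matrix with independent $N(0,1/n)$ entries, and set

$$M=GC^{-1}.$$

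With overwhelming probability, $\|C_j\|\le3\theta_j$ for all $j$. On this event,

$$\|C[I_{<j},I_{<j}]\|\le6\theta_j/\theta,\qquad\|C-I\|\le6\theta_k. \tag{9}$$

Since $(C-I)^k=0$, it follows that $\kappa(C)$ is bounded in terms of $k$ and $\theta$.

**Lemma 9.** *Let $G_1$ be a $d\times n$ matrix with independent $N(0,1/n)$ entries, independent of $C$. Let $T$ be its R-factor, and put $Y=G_1C^{-1}$. For every $t>0$, there are $k$ and $\theta$, depending only on $\gamma$ and $t$, for which the following holds. Using auxiliary randomness, one can construct a copy of $Z$ that is independent of $Y$ and satisfies $\|Z-T\|\le t$ with overwhelming probability.*

*Proof.* Let $R$ be the R-factor of $Y$, so that $T=RC$. For $j\ge2$, put

$$A_j=R[I_{<j},I_{<j}],\qquad B_j=R[I_{<j},I_j],\qquad T_j=T[I_{<j},I_j]=A_jC_j+B_j.$$

**The conditional law of $T$.** Since $\det C=1$, the joint density of $(C_2,\dots,C_k,Y)$ is proportional to

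$$\exp\Big(-\frac n2\|YC\|_F^2-\frac n2\sum_j\theta_j^{-2}\|C_j\|_F^2\Big).$$

We have $\|YC\|_F=\|T\|_F$, and the diagonal blocks of $T$ are those of $R$. Given $Y$, the matrices $T_j$ are therefore independent, with densities proportional to

$$\exp\Big(-\frac n2\|T_j\|_F^2-\frac n2\theta_j^{-2}\|A_j^{-1}(T_j-B_j)\|_F^2\Big).$$

Set $N_j=\theta_j^{-2}A_j^{-*}A_j^{-1}$. Completing the square shows that $T_j$ has conditional mean $(I+N_j)^{-1}N_jB_j$. Its columns are conditionally independent Gaussians with covariance $n^{-1}(I+N_j)^{-1}$. Hence

$$\Xi_j:=(I+N_j)^{1/2}\big(T_j-(I+N_j)^{-1}N_jB_j\big)=(I+N_j)^{-1/2}\big(T_j+\theta_j^{-2}A_j^{-*}C_j\big) \tag{10}$$

has independent $N(0,1/n)$ entries. The $\Xi_j$ are independent of one another and of $Y$.

Set $Z[I_{<j},I_j]=\Xi_j$. Fill the strictly upper parts of the diagonal blocks with fresh $N(0,1/n)$ variables, and put $\sqrt{s_i}$ on the diagonal. Then $Z$ has the required law and is independent of $Y$.

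**Error above the diagonal blocks.** We have $A_j^{-1}=C[I_{<j},I_{<j}]\;T[I_{<j},I_{<j}]^{-1}$, and the last factor is a submatrix of $T^{-1}$. By (9), w.o.p.

$$\|A_j^{-1}\|\le\eta\,\theta_j,\qquad\text{where }\eta=\frac6{b_-\theta}.$$

Thus $\|N_j\|\le\eta^2$, and (10) gives $\|\Xi_j-T_j\|\le\eta^2b_++3\eta$.

**Error within the diagonal blocks.** Consider the strictly upper part of a diagonal block of $T$ or $Z$. By Jensen's inequality, its expected norm is at most that of a full Gaussian block, which is at most $2\sqrt{\lceil n/k\rceil/n}$. Its norm is thus at most $3/\sqrt k$ w.o.p. Using (5) with tolerance $1/\sqrt k$, we conclude that w.o.p.

$$\|Z-T\|\le\frac7{\sqrt k}+k(\eta^2b_++3\eta).$$

Choose $k$ and then $\theta$ to make this at most $t$. ∎

### 4.3 Proof of Theorem 2

Pick $K'\in(K,\kappa_\star)$ and $t\in(0,1)$ with $K'(1-t)/(1+t)^2\ge K$. Take $k$ and $\theta$ from Lemma 9 with tolerance $tb_-$. Choose $C_0\ge\gamma+1$ so large that $m\ge C_0n$ implies $\kappa(G)\le1+t$ and $\kappa(M)\le C_0$ w.o.p.

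Let $\omega$ be the scheme's randomness. Orthonormalize the rows of $S$ in order, inserting a new orthogonal unit vector whenever a row lies in the span of the vectors already produced. This gives a matrix $V$ with $d$ orthonormal rows. Put $G_1=VG$ and $Y=VM=G_1C^{-1}$.

Even in the adaptive case, row $i$ of $V$ is determined by $\omega$ and the earlier rows of $Y$. Given $\omega$, $C$, and the earlier rows of $G_1$, row $i$ of $G_1$ is therefore $N(0,I/n)$, by rotational invariance. So $G_1$ is Gaussian and independent of $(\omega,C)$, and $P$ is a function of $(\omega,Y)$.

Take $R$, $T$, and $Z$ from Lemma 9 and its proof, and let $X=PR^{-1}$. The matrix $X$ is a function of $(\omega,Y)$, so it is independent of $Z$. Conditioning on $X$ and applying Proposition 8 gives $\kappa(XZ)>K'$ w.o.p. Also,

$$MP^{-1}=G(XT)^{-1},\qquad XT=XZ\,\big(I+Z^{-1}(T-Z)\big),$$

and $\|Z^{-1}(T-Z)\|\le t$ w.o.p. It follows that w.o.p.

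$$\kappa(MP^{-1})\ \ge\ \frac{\kappa(XZ)}{\kappa(G)}\cdot\frac{1-t}{1+t}\ >\ K.$$

Finally, condition the law of $M$ on $\kappa(M)\le C_0$. For large $n$ this at most doubles the probability of the exceptional event. ∎

## 5 Conclusion

For large and sufficiently tall matrices, $\kappa_\star(\gamma)$ is the best condition number that a sketch with $\lceil\gamma n\rceil$ rows can guarantee. A Gaussian sketch and a fixed diagonal scaling attain it, and CQRRPT can use that scaling without additional communication.

The proofs also apply to estimating an arbitrary positive definite $n\times n$ covariance $\Sigma$ from $\lceil\gamma n\rceil$ centered Gaussian samples. There one observes $Y$ directly and sets $\hat\Sigma=P^*P$. The loss $\kappa(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})$ equals $\kappa(XT)^2$, so its asymptotic minimax value, in probability, is $\kappa_\star(\gamma)^2$.

Three questions remain. First, our lower bound covers sparse and trigonometric sketches, but we have proved attainment only for Gaussian ones. Second, our constant $C_0$ grows quickly as $K\uparrow\kappa_\star$, and we have not found the optimum for a prescribed aspect ratio $m/n$ or a prescribed bound on $\kappa(M)$. Third, we have not analyzed the rescaled algorithm in finite precision.

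## A Analysis of the differential equations

### A.1 Existence of $\kappa_\star$

Define

$$W=(z+y)^2-2(1-y)(z^2-y)=2y(1+z^2)-(z-y)^2.$$

Expanding both sides verifies the identity

$$z(1+yz)\,\partial_zW+y(2+2yz-y-z)\,\partial_yW=(2+4yz-2y)\,W.$$

Since $(1+y_1)^2=(\gamma+1)(1-y_1)^2$, the initial value of $W$ is $(\gamma-1)(1-y_1)^2$. Integrating along (2) gives

$$W=(\gamma-1)(1-y_1)^2\,z^4e^{-2J(z)},\qquad J(z)=\int_1^z\frac{1+y(r)}{r\,(1+ry(r))}\,dr. \tag{11}$$

In particular, $W>0$. We can also factor

$$W=(y-\underline y)(\overline y-y),\qquad \underline y,\ \overline y=1+z+z^2\mp(1+z)\sqrt{1+z^2}.$$

Put $q=\sqrt{1+z^2}-z$, which lies in $(0,\sqrt2-1]$ for $z\ge1$. Then $\underline y=(1-q)^2/2\ge3-2\sqrt2$, so $y>1/6$.

The solution therefore continues as long as $y\le1$. In that range the integrand in (11) is at most $12/r^2$, so $0\le J\le12$ and $W$ is at least a positive multiple of $z^4$. But $y\le1$ also implies $W\le(z+1)^2$. Hence $y$ reaches $1$ at a finite $z$. ∎

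### A.2 Proof of Lemma 6

**Identities along the flow.** We work in the region $v_\pm>0$, $\phi_+>0>\phi_-$, where $\rho>0$. Put $\delta=v_--v_+$ and $w=\dot x$. For either sign, (3) gives

$$(\phi v)^{\displaystyle\cdot}=-xv/\phi,\qquad(\phi^2v)^{\displaystyle\cdot}=-\rho\phi v-2xv.$$

Subtracting the two signs yields $\rho\dot\rho=x\dot\delta$ and the first identity below. Differentiating that identity gives the second:

$$w=\rho^2-2x\delta,\qquad\dot w=-2w\delta. \tag{12}$$

Initially $x=0$ and $w=\rho^2>0$, so $w$ stays positive.

**Reaching the endpoint.** Put $\psi=-\phi_-$, $z=\phi_+/\psi$, and $y=z^2v_+/v_-$. Then

$$\rho=\psi v_-(1+y/z),\qquad x=\psi^2v_-(1-y),\qquad\delta=v_-(1-y/z^2),\qquad w=\psi^2v_-^2W/z^2. \tag{13}$$

Substitution in (3) gives

$$\frac{\dot z}z=-v_-\frac{(1+z)(1+yz)}{z^2},\qquad\frac{\dot y}y=2\frac{\dot z}z+v_-\frac{(1+z)(y+z)}{z^2},$$

$$\frac{\dot v_-}{v_-}=-v_-\Big(1+\frac yz\Big),\qquad\frac{\dot\psi}\psi=v_-\Big(y+\frac yz\Big).$$

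Thus $z$ decreases, and $y$ obeys the differential equation in (2) as a function of $z$. We start at $(z,y)=(\kappa_\star,1)$, so we retrace the curve of Definition 1.

The derivatives of $\log v_-$ and $\log\psi$ with respect to $z$ are continuous functions of $(z,y)$ alone. Hence the solution stays in a compact part of the region while $1\le z\le\kappa_\star$. It reaches $(z,y)=(1,y_1)$ in finite time.

Multiplying both $\phi_\pm$ by a positive constant preserves (3) and multiplies $x$ by the square of that constant. Exactly one $c_0$ therefore makes the final value of $x$ equal to $1$. From now on $x$ is the independent variable. At $x=1$, (13) gives

$$\delta(1)=\psi(1)^{-2},\qquad w(1)=(\gamma-1)\,\delta(1),\qquad\phi_\pm(1)^2=\frac{\gamma-1}{w(1)}. \tag{14}$$

**Part (a).** We have $v_\pm'=\rho v_\pm/(w\phi_\pm)$, so $v_+$ is rising and $v_-$ is falling. It follows that $a>0$. Also,

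$$\frac{v_+^2}{v_+'}-\frac{v_-^2}{v_-'}=\frac w\rho(\phi_+v_+-\phi_-v_-)=w.$$

Since $w'=-2\delta$ by (12), equation (14) gives

$$\mathcal A[v_+]-\mathcal A[v_-]=w-(\gamma-1)\delta(1)-2\int_x^1\delta=0.$$

**Part (b).** Put $\nu=\rho/w$, and let $\phi$ be either of $\phi_\pm$. By (12) and (3),

$$(x/w)'=\nu^2,\qquad(\phi^2)'=-2\nu\phi-2x/w.$$

For any rising or falling $u$, Fubini's theorem and (14) give

$$\int_0^1\nu^2\mathcal A[u]=\int_0^1\frac{\nu^2u^2}{u'}+\phi(1)^2u(1)+2\int_0^1\frac xw\,u.$$

Writing $\phi(1)^2u(1)=\phi(0)^2u(0)+\int_0^1(\phi^2u)'$, we arrive at

$$\int_0^1\nu^2\mathcal A[u]=\phi(0)^2u(0)+\int_0^1\frac{(\nu u-\phi u')^2}{u'}. \tag{15}$$

The last integral is nonnegative for rising $u$ and nonpositive for falling $u$. Use $\phi_+$ in the first case and $\phi_-$ in the second. This proves (b) with $\mu=\nu^2/c_0^2$. ∎

### A.3 Proof of Theorem 4

**The two inequalities.** When $0<y<1<z$, we have $y+z>1+yz$. Hence $y/z$ strictly decreases along (2), and $1/\kappa_\star<y_1=1/\kappa_0(\gamma+1)$.

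Applying Lemma 6(b) to (7) gives

$$\frac{\kappa_\star^2}{(\sqrt\gamma+1)^2}\le\int_0^1\mu\le\frac1{(\sqrt\gamma-1)^2},$$

so $\kappa_\star\le\kappa_0$. By (15), equality would force $\phi_\pm/\nu=u^0_\pm/(u^0_\pm)'=x\pm\sqrt\gamma$ on $[0,1]$. This contradicts $\phi_+(1)=-\phi_-(1)$.

**The limit.** At $z=\kappa_\star$ we have $W=(\kappa_\star+1)^2$, so (11) becomes

$$(\gamma-1)\,\kappa_\star^2=\frac{(1+1/\kappa_\star)^2}{(1-y_1)^2}\,e^{2J(\kappa_\star)}. \tag{16}$$

The right side is at least $1$, so $\kappa_\star\to\infty$ as $\gamma\downarrow1$.

For fixed $z$, (11) shows that $W\to0$. Since $\overline y-y\ge2$, this implies $y\to\underline y$. We apply dominated convergence with the bound $12/z^2$, and then substitute $z=(1-q^2)/(2q)$ and $\underline y=(1-q)^2/2$:

$$\begin{aligned}
J(\kappa_\star)\ \to\ \int_1^\infty\frac{1+\underline y}{z(1+z\underline y)}\,dz
&=\int_0^{\sqrt2-1}\frac{2(3-2q+q^2)}{(1-q^2)(1+2q-q^2)}\,dq\\
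&=\int_0^{\sqrt2-1}\Big(\frac1{1-q}-\frac3{1+q}+\frac{8-4q}{1+2q-q^2}\Big)\,dq\\
&=2\log2+(\sqrt2-1)\log(1+\sqrt2).
\end{aligned}$$

Also $1-y_1\to2/(1+\sqrt2)$. The right side of (16) therefore tends to $4(1+\sqrt2)^{2\sqrt2}$. ∎

## B Proof of Lemma 7

The method follows Lehner's treatment of norms of free operators [Leh99]. Parmaksiz and van Handel [PvH25] give formulas for both extreme singular values of centered operators. Our operator has a nonzero mean, so we argue directly and use its triangular form at the lower edge.

### B.1 A discrete form of $\mathcal A$

Given $\lambda>0$ and nonzero numbers $g_1,\dots,g_n$, put $\beta_j=\lambda-\frac1n\sum_{i<j}g_i$. When every $\beta_j$ is positive, define

$$\alpha_j=\frac1{g_j}+\frac{s_j}{\beta_j},\qquad h_j=\frac1{\beta_j}+\frac{s_jg_j}{\beta_j^2},\qquad F_j=\alpha_j+\frac1n\sum_{i>j}h_i. \tag{17}$$

For comparison, write $\beta=1/u$ and $g=-\beta'=u'/u^2$. Integration by parts turns (4) into

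$$\mathcal A[u](x)=\frac1{g(x)}+\frac{\gamma-x}{\beta(x)}+\int_x^1\Big(\frac1{\beta(r)}+\frac{(\gamma-r)\,g(r)}{\beta(r)^2}\Big)dr. \tag{18}$$

Thus $F_j$ is a Riemann-sum version of $\mathcal A[u](j/n)$.

### B.2 Part (a)

Set $\beta_j=1/u((j-1)/n)$ for $j\le n+1$, together with $\lambda=\beta_1$ and $g_j=n(\beta_j-\beta_{j+1})$. The $g_j$ have the sign of $u'$, and $F_j=\mathcal A[u](j/n)+O(1/n)$ by (18). Up to a relative error $O(1/n)$ in the singular values, we may assume that $D_{jj}^{-2}=F_j>0$.

For $\xi,\zeta\in\mathcal F^n$, consider

$$\mathcal Q(\xi,\zeta)=\sum_jF_j\|\xi_j\|^2+2\operatorname{Re}\langle\xi,\mathcal Z\zeta\rangle+\lambda\|\zeta\|^2.$$

Its minimum over $\xi$ is $\lambda\|\zeta\|^2-\|D\mathcal Z\zeta\|^2$. Define

$$p_j=n^{-1/2}\sum_{i>j}\ell_{ji}\zeta_i,\qquad r_j=n^{-1/2}\sum_{i<j}\ell_{ij}\xi_i.$$

Then

$$\langle\xi,\mathcal Z\zeta\rangle=\sum_j\big(\sqrt{s_j}\langle\xi_j,\zeta_j\rangle+\langle\xi_j,p_j\rangle+\langle r_j,\zeta_j\rangle\big).$$

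The creation operators are isometries with orthogonal ranges. Hence $\langle p_j,r_j\rangle=0$, and

$$\sum_jg_j\|p_j\|^2=\sum_j(\lambda-\beta_j)\|\zeta_j\|^2,\qquad\sum_jh_j\|r_j\|^2=\sum_j(F_j-\alpha_j)\|\xi_j\|^2.$$

Expanding the squares below and using these relations with (17) proves that

$$\mathcal Q(\xi,\zeta)=\sum_j\frac1{\beta_j}\big\|\beta_j\zeta_j+\sqrt{s_j}\,\xi_j+r_j\big\|^2+\sum_jg_j\Big\|\frac{\xi_j}{g_j}+p_j-\frac{\sqrt{s_j}}{\beta_j}\,r_j\Big\|^2.$$

If $u$ is rising, then $\mathcal Q\ge0$. Therefore $\|D\mathcal Z\zeta\|^2\le\lambda\|\zeta\|^2$ for all $\zeta$.

If $u$ is falling, fix $\zeta$. Since $r_j$ depends only on $\xi_1,\dots,\xi_{j-1}$ and $s_j>0$, we can choose the $\xi_j$ in order so that the first sum vanishes. Then $\mathcal Q\le0$, and so $\|D\mathcal Z\zeta\|^2\ge\lambda\|\zeta\|^2$. ∎

### B.3 Part (b)

All constants in this proof depend only on $\gamma$ and $t$. Consider

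$$\mathcal H=\begin{bmatrix}D^{-2}&\mathcal Z\\\mathcal Z^*&\lambda I\end{bmatrix}.$$

Because $D\mathcal Z$ is invertible, the spectrum of $D\mathcal Z\mathcal Z^*D$ lies between $\sigma_{\min}(D\mathcal Z)^2$ and $\sigma_{\max}(D\mathcal Z)^2$. Also $\|\mathcal Z\|\le b_+$, by part (a) and (7). Block elimination then shows that $\mathcal H$ is invertible and that $\|\mathcal H^{-1}\|$ is bounded by a constant. The upper left block of $\mathcal H^{-1}$ is

$$\lambda D\,(\lambda I-D\mathcal Z\mathcal Z^*D)^{-1}D. \tag{19}$$

In the first case of the lemma, (19) is uniformly positive definite and $\mathcal H\succ0$. In the second case, (19) is uniformly negative definite.

Let $\Gamma$ be the $2n\times2n$ matrix obtained by applying the vacuum state to each entry of $\mathcal H^{-1}$. We use the matrix Dyson equation [Leh99, HT05]. If $\mathcal H=H_0\otimes1+\sum_kH_k\otimes\mathsf s_k$ is invertible, with self-adjoint coefficients and a free semicircular family $(\mathsf s_k)$, then

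$$\Big(H_0-\sum_kH_k\Gamma H_k\Big)\Gamma=I. \tag{20}$$

This is usually stated with $i\varepsilon I$ added to $H_0$. Invertibility lets us send $\varepsilon\downarrow0$.

Conjugating $\mathcal H$ by $\operatorname{diag}(E,E)$, with $E$ a diagonal sign matrix, only changes the signs of some semicircular variables. This preserves their joint law. So $\Gamma$ is invariant under all these conjugations, and its four $n\times n$ blocks are diagonal. With $g_j=\Gamma_{jj}$ and $\tilde h_j=\Gamma_{n+j,n+j}$, equation (20) splits into

$$\begin{bmatrix}g_j&*\\ *&\tilde h_j\end{bmatrix}=\begin{bmatrix}\tilde\alpha_j&\sqrt{s_j}\\\sqrt{s_j}&\beta_j\end{bmatrix}^{-1},\qquad\tilde\alpha_j=D_{jj}^{-2}-\frac1n\sum_{i>j}\tilde h_i,\qquad\beta_j=\lambda-\frac1n\sum_{i<j}g_i. \tag{21}$$

By (19), the $g_j$ are positive in the first case and negative in the second. Their magnitudes lie between positive constants.

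The $\beta_j$ also lie between positive constants. The upper bound is clear. In the second case, $\beta_j\ge\lambda$. In the first case, the left side of the matrix identity in (21) is positive definite with norm at most $\|\mathcal H^{-1}\|$, so $\beta_j\ge1/\|\mathcal H^{-1}\|$.

Inverting the $2\times2$ matrix in (21) shows that $\tilde\alpha_j=\alpha_j$ and $\tilde h_j=h_j$, in the notation of (17). Therefore $D_{jj}^{-2}=F_j$.

Finally, let $g$ equal $g_j$ on $((j-1)/n,j/n)$, and set

$$u(x)=\Big(\lambda-\int_0^xg\Big)^{-1}.$$

On that interval $1/u=\beta_j+O(1/n)$. For large $n$, the function $u$ is thus rising in the first case and falling in the second, with $u(0)=1/\lambda$. Comparing (17) with (18) gives $\mathcal A[u]=D_{jj}^{-2}+O(1/n)$ there. ∎
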